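# Limits of Offline Imitation With Supplementary Dataset: Two Episodes per Demonstrator Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of expert trajectories needed by behavioral cloning (BC) grows with the complexity $d=\log_2|\Pi|$ of the policy class. This paper determines how much of that cost a supplementary dataset can remove when an unidentified fraction $\alpha\le 1/2$ of its demonstrators are the expert and the rest are arbitrary. The answer depends on the number $m$ of episodes recorded per demonstrator. For $m=1$, no amount of supplementary data improves the worst-case rate of BC. For $m=2$, the minimax imitation gap with $N_{\rm E}$ expert trajectories, $N_{\rm S}$ recorded pairs and horizon $H$ is
$$H\cdot\min\Big\{1,\ \frac{d}{N_{\rm E}},\ \frac{1}{\alpha N_{\rm E}}+\frac1\alpha\sqrt{\frac{d}{N_{\rm S}}}\Big\}$$
up to logarithmic factors. The whole cost of the policy class can therefore be paid with unverified data. This holds for every finite class of deterministic policies and for unknown stochastic dynamics, without features, a discriminator class or a transition model. We obtain the minimax gap for every fixed $m$. With unlimited supplementary data, a voting algorithm attains the optimal rate up to universal constants, uniformly in $m$ and without any policy class.

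## 1 Introduction

Behavioral cloning fits a policy to expert trajectories. If the expert is deterministic and lies in a class $\Pi$, then $N_{\rm E}$ trajectories give an imitation gap of order $H\log|\Pi|/N_{\rm E}$ (Foster et al., 2024). For rich classes, this is more expert data than one can afford. A popular remedy adds a cheap supplementary dataset in which expert and non-expert behavior are mixed without labels (Kim et al., 2022; Xu et al., 2022).

Li et al. (2023) asked which supplementary samples help and how they should be used. For tabular policies, they showed that cloning the union of the datasets can leave a constant gap, and that reweighting by a tabular discriminator only recovers BC. Their positive result for reweighting needs given features that linearly separate good samples from bad ones. Two questions remain. **(Q1)** Without such side information, how much expert data can a supplementary dataset replace? **(Q2)** Which algorithms attain this limit for a general policy class?

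We answer both in terms of how the data are logged. Call $m$ independent episodes from one demonstrator a *session*. Examples are consecutive trials by one operator and rollouts of one checkpoint. The usual supplementary dataset is the case $m=1$.

Theorem 1 gives the minimax imitation gap for every fixed $m$, up to logarithms, jointly in all other parameters. When $m=1$, BC is already optimal. When $m=2$, about $1/(\alpha\varepsilon)$ expert trajectories suffice for a gap of $H\varepsilon$, however large the class is. Longer sessions reduce this to $\alpha^{-1/\lfloor m/2\rfloor}/\varepsilon$. This answers (Q1).

The tabular case shows the size of the gain. There the minimax gap is $|\mathcal S|H^2/N_{\rm E}$ even if the expert can be queried, and at least $|\mathcal S|H/N_{\rm E}$ even if the transitions are known (Rajaraman et al., 2020). Polynomially many unverified pairs give $\widetilde O(H/(\alpha N_{\rm E}))$. Both the number of states and the compounding factor disappear.

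Two algorithms answer (Q2). The first, PBC (pruned BC), uses the supplementary data to shrink $\Pi$ to a short list and then clones on that list. It rests on a packing bound that holds for every environment and every population of demonstrators (Lemma 1). The second, VBC (voting BC), turns a mixture model fitted to the sessions into a signed vote. Given that model, it runs in polynomial time, and it is optimal up to universal constants when the fit is exact (Theorem 3 and Proposition 2).

## 2 Related Work

**Imitation Learning with Supplementary Data.** Kim et al. (2022), Xu et al. (2022) and Li et al. (2023) weight individual samples by a discriminator. Chang et al. (2021) use the extra data to estimate transitions. Our lower bound for $m=1$ holds with known transitions, so it covers both approaches. Beliaev et al. (2022) and Pan et al. (2026) use demonstrator identities to estimate an expertise level for each demonstrator. We impose no model of expertise, and no demonstrator need appear in two sessions. Sriraman et al. (2026) study interaction with a noisy expert, whereas our learners are offline.

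**Learning from Untrusted Batches.** Combining a small trusted sample with a large untrusted one is the semi-verified model of Charikar et al. (2017). The closest result is that of Meister and Valiant (2018). They recover most of $n$ bits from a number of verified bits independent of $n$, using about $n^m$ batches of size $m$, provided that $\alpha>2^{-m}$. This threshold is necessary when a bad source sees its whole batch before answering. Our demonstrators are arbitrary but use the same policy in independent episodes. Under this restriction the threshold disappears, and the number of sessions is linear in $\log|\Pi|$. Zeng and Shen (2023) treat general binary classes with a crowd that can be queried. Das et al. (2023) and Diakonikolas et al. (2025) treat linear regression with batch sizes growing in $1/\alpha$. The latter also combine higher moments with repeated halving of the error.

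**Mixtures and Proof Techniques.** Two samples per source are known to reveal the span of a finite mixture (Rabani et al., 2014; Kong et al., 2020). A few samples per task can likewise reveal a shared representation (Aliakbarpour et al., 2024). We assume neither few components nor a shared representation. Lemma 1 is a localized Poisson version of the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). VBC combines the potential method for $p$-norm perceptrons (Grove et al., 2001) with the squared polynomial behind the bound of Rao (1947). The lower bounds use distributions with limited independence and a large atom, as studied by Peled et al. (2011). We construct them directly because we also need to control their higher Fourier coefficients.

## 3 Preliminary

**Markov Decision Process.** We consider an episodic MDP with finite state and action spaces of arbitrary size, horizon $H$, initial distribution $\rho$, transitions $P_h$, and rewards in $[0,1]$. The learner knows neither the dynamics nor the rewards. Policies may be randomized and history-dependent, and $V(\beta)$ is the expected return of $\beta$.

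For a history $u=(s_1,a_1,\dots,s_h)$, let
$$\lambda(u)=\rho(s_1)\prod_{l<h}P_l(s_{l+1}\mid s_l,a_l).$$
Write $ua$ for $u$ followed by action $a$, and put $\lambda(ua)=\lambda(u)$. Let $\beta[ua]\in[0,1]$ be the product of the probabilities that $\beta$ assigns to the $h$ actions in $ua$. An episode of $\beta$ begins with $ua$ with probability $\lambda(u)\beta[ua]$. In particular, $\sum_\tau\lambda(\tau)\beta[\tau]=1$, where $\tau$ ranges over full trajectories.

**Imitation Learning.** As in Li et al. (2023), the expert $\pi^{\rm E}$ is deterministic. It need not be optimal. For deterministic $\pi$, the bit $\pi[\tau]$ says whether $\pi$ is consistent with $\tau$. Define
$$\langle\beta,\pi\rangle=\sum_\tau\lambda(\tau)\beta[\tau]\pi[\tau],\qquad \operatorname{err}(\pi)=1-\langle\pi^{\rm E},\pi\rangle .$$
Then $\operatorname{err}(\pi)$ is the total variation distance between the trajectory laws of $\pi$ and $\pi^{\rm E}$:
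$$\sum_\tau\lambda(\tau)\big|\pi[\tau]-\pi^{\rm E}[\tau]\big|=2\operatorname{err}(\pi),\qquad V(\pi^{\rm E})-V(\pi)\le H\operatorname{err}(\pi).\tag{1}$$
The *imitation gap* of a learner with output $\widehat\pi$ is $\mathbb E[V(\pi^{\rm E})-V(\widehat\pi)]$.

**Imitation with Supplementary Sessions.** The data are collected as follows.

**Assumption 1.** The learner receives $N_{\rm E}$ expert trajectories and $N_{\rm S}$ sessions, all independent. A session is generated by drawing a policy $\beta$ from an unknown distribution $\nu$ and running it for $m$ independent episodes. The policy $\beta$ is not revealed. We assume $\nu(\{\pi^{\rm E}\})\ge\alpha$, where $\alpha\in(0,1/2]$.

Logarithms are natural unless indicated. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\lesssim_m$ hides constants that depend only on $m$.

## 4 Analysis of Pruned Behavioral Cloning

We compare two candidate policies by how often each demonstrator agrees with them. For even $q$ with $2\le q\le m$, define the pseudometric
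$$\Delta_q(\pi,\pi')=\Big(\mathbb E_{\beta\sim\nu}\big(\langle\beta,\pi\rangle-\langle\beta,\pi'\rangle\big)^q\Big)^{1/q}.$$
Since $q$ is even, other demonstrators cannot cancel the contribution of the expert. Under Assumption 1,
$$\Delta_q(\pi,\pi')\ge\alpha^{1/q}\,|\operatorname{err}(\pi)-\operatorname{err}(\pi')|.\tag{2}$$
Moreover, $n$ sessions $(\tau_1,\dots,\tau_m)$ give an unbiased estimate of $\Delta_q^q$ that does not involve the dynamics:
$$\widehat Z(\pi,\pi')=\frac1n\sum_{\text{sessions}}\ \prod_{i=1}^q\big(\pi[\tau_i]-\pi'[\tau_i]\big).$$
PBC clusters the class with this estimate at successively finer scales. Put $C_0=257\cdot32^2$.

> **Algorithm 1: Prune$(\Gamma,q,\kappa,\varepsilon)$**
>
> 1. Start with the single cell $\Gamma$.
> 2. For $r=\frac12,\frac14,\dots$, as long as $r\ge2\varepsilon$, replace each cell by children as follows.
>    - While the cell has an unassigned policy $c$, form a child with center $c$ from all its unassigned policies $\pi$ with $\widehat Z(c,\pi)\le(\kappa r/8)^q$.
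>    - If this gives more than $\exp(C_0q\kappa^{-2}\log(1/\varepsilon))$ children, delete them all.
> 3. Return one policy from each remaining cell, or any one member of $\Gamma$ if no cell remains.

> **Algorithm 2: PBC$(\Pi,k,\varepsilon)$**
>
> 1. Set $\Gamma_0=\Pi$.
> 2. For $j=0,\dots,k-1$, use $\lfloor N_{\rm S}/k\rfloor$ fresh sessions to compute $\Gamma_{j+1}=\text{Prune}(\Gamma_j,\,2j+2,\,\alpha^{1/(2j+2)},\,4^j\varepsilon)$.
> 3. Return a policy in $\Gamma_k$ that is consistent with the most expert trajectories.

### 4.1 Baseline: Cloning on a Fixed List

The last step is covered by a standard Occam bound. Let $\ell(\pi)$ count the expert trajectories that are inconsistent with $\pi$.

**Proposition 1.** *Let $w$ be a sub-probability distribution on deterministic policies, chosen independently of the expert data. If $\widehat\pi$ minimizes $\ell(\pi)+\log(1/w(\pi))$, then, conditionally on $w$,*
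$$\mathbb E\operatorname{err}(\widehat\pi)\le2\min_\pi\Big\{\operatorname{err}(\pi)+\frac{\log(1/w(\pi))}{N_{\rm E}}\Big\}.$$

Uniform $w$ on $\Pi$ gives the known BC rate. All proofs are in the appendices.

### 4.2 Main Results of PBC

Define the minimax gap
$$\mathfrak G=\sup_{\mathcal S,\mathcal A,\ |\Pi|\le2^d}\ \inf_{\text{learner}}\ \sup_{\text{MDP},\ \pi^{\rm E}\in\Pi,\ \nu}\ \mathbb E\big[V(\pi^{\rm E})-V(\widehat\pi)\big],$$
where $\Pi$ consists of deterministic policies and the data follow Assumption 1. Let $K=\lfloor m/2\rfloor$, and set
$$d_0=d,\qquad d_k=\min\{d,\alpha^{-1/k}\}\quad(1\le k\le K),$$
$$b_k=\Big(\frac{d_k}{\alpha^2N_{\rm S}}\Big)^{1/(2k+2)}\quad(0\le k<K),\qquad b_K=1.$$

**Theorem 1 (Minimax Gap).** *For all positive integers $m,d,H,N_{\rm E},N_{\rm S}$ and all $\alpha\in(0,1/2]$,*
$$HR\ \lesssim_m\ \mathfrak G\ \lesssim_m\ HR\log^2(e/R),\qquad\text{where}\quad R=\max_{0\le k\le K}\min\Big\{1,\frac{d_k}{N_{\rm E}},b_k\Big\}.$$
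*PBC attains the upper bound. The lower bound holds even if the dynamics are known, the expert is optimal, and every demonstrator is a stationary Markov policy in $\Pi$.*

For $m=1$, we get $R=\min\{1,d/N_{\rm E}\}$ whatever $N_{\rm S}$ is. Thus some extra structure, such as the separability assumed by Li et al. (2023), is necessary for ungrouped data. For $m=2$ and $m=3$,
$$R\asymp\min\Big\{1,\ \frac d{N_{\rm E}},\ \frac1{\alpha N_{\rm E}}+\frac1\alpha\sqrt{\frac d{N_{\rm S}}}\Big\}.$$
Hence $N_{\rm S}\ge dN_{\rm E}^2$ pairs give a gap of $\widetilde O(H/(\alpha N_{\rm E}))$.

**Remark 1 (Unknown $\alpha$).** Compute the list $\Gamma_k$ for every $k\le K$ and all dyadic guesses $\alpha=2^{-i}$, $\varepsilon=2^{-l}$. Spread mass $1/(8(K+1)i^2l^2)$ uniformly on each list and mass $1/2$ on $\Pi$, and apply Proposition 1. The extra code length is $O(\log((K+1)il))$, which the upper bound of Theorem 1 absorbs. This learner also has gap at most $2H(d+1)/N_{\rm E}$ for *any* supplementary dataset independent of the expert data.

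### 4.3 Positive Results of Pruning

The upper bound comes from the following fact. Only boundedly many policies near the expert can be told apart by $\Delta_q$, regardless of the size of the environment.

**Lemma 1 (Local Packing).** *Fix any MDP, any $\nu$, an even $q\ge2$, and $r,\gamma\in(0,1]$. Suppose that deterministic policies $\pi_1,\dots,\pi_M$ satisfy $\operatorname{err}(\pi_i)\le r$ and $\Delta_q(\pi_i,\pi_j)\ge\gamma r$ for $i\ne j$. Then*
$$\log M\le257\,q\gamma^{-2}\log(1+1/r).$$

The next result does not require the expert to be among the demonstrators.

**Theorem 2 (Pruning).** *Let $\nu$ be arbitrary, $q\in[2,m]$ even, $\kappa\in(0,1]$ and $\varepsilon\in(0,1/2]$. Let $\Gamma$ be a finite class of deterministic policies containing some $\pi^\circ$ with*
$$\Delta_q(\pi^\circ,\pi)\ge\kappa\,(\operatorname{err}(\pi)-\varepsilon)\qquad\text{for all }\pi\in\Gamma.\tag{3}$$
*The output $\Gamma'\subseteq\Gamma$ of Algorithm 1 always satisfies $\log|\Gamma'|\lesssim q\kappa^{-2}\log^2(1/\varepsilon)$. There is a universal constant $C$ such that, with*
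$$n\ge C^q\kappa^{-2q}\varepsilon^{-q}\log(|\Gamma|/\varepsilon)$$
*sessions, $\Gamma'$ contains a policy of error at most $4\varepsilon$ with probability at least $1-\varepsilon$.*

**Remark 2 (Imperfect Demonstrators).** Suppose $\pi^{\rm E}\in\Gamma$. Condition (3) holds with $\pi^\circ=\pi^{\rm E}$ in two further cases.

- A fraction $\alpha$ of demonstrators are within total variation $\varepsilon/2$ of the expert. Each has $\langle\beta,\pi^{\rm E}\rangle-\langle\beta,\pi\rangle\ge\operatorname{err}(\pi)-\varepsilon$, so $\kappa=\alpha^{1/q}$.
- A fraction $\alpha$ satisfy $\beta[\tau]\ge(1+\gamma)/2$ on every expert trajectory. Each history $u$ at which $\pi$ and $\pi^{\rm E}$ first disagree contributes at least $\gamma\lambda(u)$ to $\langle\beta,\pi^{\rm E}\rangle-\langle\beta,\pi\rangle$. These $\lambda(u)$ sum to $\operatorname{err}(\pi)$, so $\kappa=\gamma\alpha^{1/q}$.

In a mixing environment, two distant steps of one trajectory can serve as a session. This gives a positive result for ordinary ungrouped data.

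**Corollary 1 (Single Trajectories).** *Let Assumption 1 hold with $m=1$, $H\ge3$, $\pi^{\rm E}\in\Pi$ and $|\Pi|\le2^d$. Suppose that:*

- *the transitions are time-homogeneous, and all demonstrators and all members of $\Pi$ are stationary Markov policies;*
- *each demonstrator $\beta$ has a stationary state distribution $\sigma^\beta$, and its state law $\lfloor(H-1)/2\rfloor$ steps after any state-action pair is within total variation $\zeta$ of $\sigma^\beta$;*
- *$\rho\le L\sigma^{\rm E}$ and $\sigma^\beta\le L\sigma^{\rm E}$ for every demonstrator, where $\sigma^{\rm E}=\sigma^{\pi^{\rm E}}$.*

*For every $\varepsilon\in(0,1/2]$, a learner using $n\asymp L^4(d+\log(1/\varepsilon))/(\alpha\varepsilon)^2$ supplementary trajectories achieves*
$$\mathbb E\big[V(\pi^{\rm E})-V(\widehat\pi)\big]\lesssim H\Big(\frac{L^2\log^2(1/\varepsilon)}{\alpha N_{\rm E}}+LH\varepsilon+n\zeta\Big).$$

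Under geometric mixing, $\zeta$ is exponentially small in $H$. Decreasing $\varepsilon$ affects the expert term only logarithmically.

**Summary.** Table 1 lists the first cases of Theorem 1. Each additional pair of episodes lowers the expert cost, while an odd extra episode changes only constants. The class complexity is paid once, by the pairs.

| Episodes per session | Expert trajectories | Sessions |
|---|---|---|
| $1$ | $d/\varepsilon$ | do not help |
| $2$ or $3$ | $1/(\alpha\varepsilon)$ | $d/(\alpha^2\varepsilon^2)$ |
| $4$ or $5$ | $1/(\sqrt\alpha\,\varepsilon)$ | $d/(\alpha^2\varepsilon^2)+1/(\alpha^3\varepsilon^4)$ |

*Table 1: The least expert data for gap $H\varepsilon$, and the sessions that achieve it, for $d\ge1/\alpha$ and up to logarithms.*

## 5 Analysis of Voting Behavioral Cloning

PBC searches through $\Pi$, and its constants depend on $m$. We now consider a learner that first fits a finitely supported mixture $\widehat\nu$ to the sessions and then adapts it with the expert data. For instance, $\widehat\nu$ may maximize
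$$\sum_{\text{sessions}}\log\mathbb E_{\beta\sim\widehat\nu}\prod_{i=1}^m\beta[\tau_i],\tag{4}$$
which does not involve the dynamics. Short sessions do not identify a mixture, so no component of $\widehat\nu$ need be close to the expert. VBC therefore lets the components vote with signed weights.

Let $m\ge2$ and define
$$D=\min_{1\le k\le\lfloor m/2\rfloor}k\,\alpha^{-1/k}.$$
Fix a minimizing $k$ and put $T=\lceil k(2/\alpha)^{1/k}\rceil\le3D$. For $J\subseteq[T]$, let $w_J$ be the probability that two independent uniform $k$-subsets of $[T]$ have symmetric difference $J$. Given functions $X_1,\dots,X_{t-1}$ of a policy $\beta$, define
$$\omega_t(\beta)=\sum_{J:\,\max J=t}w_J\prod_{j\in J\setminus\{t\}}X_j(\beta),\qquad \pi_t(u)=\arg\max_a\ \mathbb E_{\beta\sim\widehat\nu}\big[\omega_t(\beta)\,\beta[ua]\big],\tag{5}$$
with ties broken in a fixed order.

> **Algorithm 3: VBC**
>
> 1. Set $t=1$.
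> 2. For $i=1,\dots,N_{\rm E}$, set $\pi^{(i)}=\pi_{\min\{t,T\}}$. If $t\le T$ and $\pi^{(i)}$ is inconsistent with the $i$-th expert trajectory:
>    - let $u$ be the first history of disagreement, $a$ the expert action there, and $a'=\pi_t(u)$;
>    - record $X_t(\beta)=\beta[ua]-\beta[ua']$ and increase $t$ by one.
> 3. Return $\pi^{(i)}$ for a uniformly random $i$.

The coefficient $w_J$ depends only on $|J|$, so $\omega_t$ is a combination of elementary symmetric polynomials. The running time is therefore polynomial in $T,H,|\mathcal A|,N_{\rm E}$ and the number of components.

### 5.1 Positive Result of VBC

**Theorem 3.** *Let Assumption 1 hold with $m\ge2$. Fix $\widehat\nu$ independently of the expert data, and let $\delta$ be the total variation distance between the session laws of $\nu$ and $\widehat\nu$ in the true MDP. Then VBC satisfies*
$$\mathbb E\big[V(\pi^{\rm E})-V(\widehat\pi)\big]\le H\Big(\frac{3D}{N_{\rm E}}+\frac{4\delta}{\alpha}\Big(\frac{eN_{\rm E}}T\Big)^{2k}\Big).$$

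No policy class appears in this bound, and the second term depends on the supplementary data only through the quality of the fit.

### 5.2 Negative Result With Unlimited Supplementary Data

**Proposition 2.** *For all $m\ge2$, $\alpha\le1/2$, $H$ and $N_{\rm E}$, there is a family of instances satisfying Assumption 1, with common dynamics and a common session law, on which every learner has worst-case gap $\gtrsim H\min\{1,D/N_{\rm E}\}$.*

**Summary.** Maximize (4) over all mixtures. By compactness and Carathéodory's theorem, a finitely supported maximizer exists. Let $\widehat Q$, $Q$ and $Q_{\rm emp}$ be the fitted, true and empirical session laws. Then $\mathrm{KL}(Q_{\rm emp}\|\widehat Q)\le\mathrm{KL}(Q_{\rm emp}\|Q)$, so $\delta\to0$ as $N_{\rm S}\to\infty$ on any fixed finite spaces. With unlimited supplementary data, the optimal gap is therefore
$$\Theta\Big(H\min\Big\{1,\ \frac{\min_{1\le k\le\lfloor m/2\rfloor}k\alpha^{-1/k}}{N_{\rm E}}\Big\}\Big)$$
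with universal constants. The numerator falls from $1/\alpha$ at $m=2$ to order $\log(1/\alpha)$ at $m\asymp\log(1/\alpha)$, and stays there.

## 6 Conclusion

We determined the worst-case value of a supplementary dataset that hides a minority of expert demonstrators. Single episodes do not improve on BC. Pairs of episodes make the expert sample complexity independent of the policy class and of the environment.

Some limitations remain. Theorem 1 has a factor $\log^2(e/R)$ between its bounds, and PBC is not computationally efficient. VBC is efficient only once a mixture has been fitted. Finally, our upper bounds use the determinism of the expert, and we do not treat randomized experts.

## A Proof of Results in Section 4

### A.1 Proof of Proposition 1

Let $c=1-1/e>1/2$. The count $\ell(\pi)$ is binomial, so $\mathbb Ee^{-\ell(\pi)}\le e^{-cN_{\rm E}\operatorname{err}(\pi)}$. Hence
$$\mathbb E\sum_\pi w(\pi)\,e^{cN_{\rm E}\operatorname{err}(\pi)-\ell(\pi)}\le1.$$
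Keep only the term $\widehat\pi$ and apply Jensen's inequality. For every fixed $\pi$,
$$cN_{\rm E}\,\mathbb E\operatorname{err}(\widehat\pi)\le\mathbb E\Big[\ell(\widehat\pi)+\log\frac1{w(\widehat\pi)}\Big]\le N_{\rm E}\operatorname{err}(\pi)+\log\frac1{w(\pi)}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

We encode each policy by Poisson counts from which it can be decoded, and then bound the information in those counts.

**Encoding.** Let $A_i=\{\tau:\pi_i[\tau]\ne\pi^{\rm E}[\tau]\}$ and $A_0=\emptyset$. By (1), $\lambda(A_i)\le2r$. With $g(\tau)=1-2\pi^{\rm E}[\tau]$, we have $\pi_i[\tau]-\pi^{\rm E}[\tau]=g(\tau)\mathbf 1_{A_i}(\tau)$.

Put $\theta=96q/(\gamma^2r)$. Under the law $\mathsf P_i$, let the counts $N_\tau$ be independent Poisson variables with means $\theta\lambda(\tau)(r+\mathbf 1_{A_i}(\tau))$. Since $r\log(1+1/r)\le1$,
$$\mathrm{KL}(\mathsf P_i\|\mathsf P_0)=\theta\lambda(A_i)\big[(1+r)\log(1+1/r)-1\big]\le192\,q\gamma^{-2}\log(1+1/r).\tag{6}$$

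**Decoding.** Define
$$Y(\beta)=\sum_\tau g(\tau)\beta[\tau]\big(N_\tau/\theta-r\lambda(\tau)\big).$$
Its mean under $\mathsf P_i$ is $\phi_i(\beta)=\langle\beta,\pi_i\rangle-\langle\beta,\pi^{\rm E}\rangle$. Note that $\|\phi_i-\phi_j\|_{L^q(\nu)}=\Delta_q(\pi_i,\pi_j)$.

Fix $\beta$. The variable $W=\theta(Y(\beta)-\phi_i(\beta))$ is a sum of independent centered Poisson variables with coefficients in $[-1,1]$. Its variance is at most
$$\theta\Big(r\sum_\tau\lambda(\tau)\beta[\tau]+\lambda(A_i)\Big)\le v:=3\theta r=288q/\gamma^2.$$
Since $e^x-1-x\le x^2$ on $[-1,1]$, we get $\mathbb Ee^{tW}\le e^{vt^2}$ for $|t|\le1$. Apply $|x|^q\le(q/(et))^qe^{t|x|}$ with $t=\sqrt{q/v}\le1$. This gives $\mathbb E|W|^q\le2(qv)^{q/2}$, and therefore
$$\mathbb E|Y(\beta)-\phi_i(\beta)|^q\le\big(\sqrt{2qv}/\theta\big)^q=(\gamma r/4)^q.$$
Integrate over $\beta\sim\nu$ and apply Markov's inequality. The event $E_i=\{\|Y-\phi_i\|_{L^q(\nu)}<\gamma r/2\}$ has $\mathsf P_i(E_i)\ge3/4$.

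**Counting.** The separation assumption makes the events $E_i$ disjoint, so $\mathsf P_0(E_i)\le1/M$ for some $i$. For this $i$, data processing gives $\mathrm{KL}(\mathsf P_i\|\mathsf P_0)\ge\frac34\log M-\log2$. Combine this with (6), using $\log2\le\log(1+1/r)$ and $q\ge2$. $\blacksquare$

### A.3 Proof of Theorem 2

There are at most $\log_2(1/\varepsilon)$ rounds. The cap on the number of children therefore gives the size bound.

**Estimation.** Fix a round $r$ and put $t=\kappa r/8$. Let $\pi,\pi'\in\Gamma$ have error at most $2r$. By (1), $\sum_\tau\lambda(\tau)|\pi[\tau]-\pi'[\tau]|\le8r$. The episodes of a session are independent given $\beta$. Each summand of $\widehat Z(\pi,\pi')$ thus lies in $[-1,1]$, has mean $\Delta_q(\pi,\pi')^q$, and has second moment at most $(8r)^q$. By Bernstein's inequality,
$$\mathbb P\Big(|\widehat Z-\Delta_q^q|>\frac{t^q}2\Big)\le2\exp\Big(-\frac{nt^{2q}}{16(8r)^q}\Big)=2\exp\Big(-\frac{n\kappa^{2q}r^q}{16\cdot512^q}\Big).$$
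We have $r\ge2\varepsilon$, and there are at most $|\Gamma|^2/\varepsilon$ choices of round and pair. For $C$ large enough, all these estimates are accurate to $t^q/2$ with probability at least $1-\varepsilon$. We work on this event.

**Induction.** We claim that after round $r$, the policy $\pi^\circ$ lies in a remaining cell whose members all have error at most $r$. This holds initially with $r=1$.

In round $r$, the cell of $\pi^\circ$ starts with errors at most $2r$. Any two of its centers have $\widehat Z>t^q$, and hence $\Delta_q\ge t/2=(\kappa/32)(2r)$. Apply Lemma 1 with radius $2r$ and $\gamma=\kappa/32$. Since $1+1/(2r)\le1/\varepsilon$, the number of centers is within the cap. These children are not deleted.

Every member of a child has $\Delta_q^q\le\frac32t^q$ to its center, so it lies within distance $2t$ of that center. Thus each $\pi$ in the child containing $\pi^\circ$ has $\Delta_q(\pi^\circ,\pi)\le4t=\kappa r/2$. Condition (3) gives $\operatorname{err}(\pi)\le\varepsilon+r/2\le r$, which proves the claim.

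The final value of $r$ is below $4\varepsilon$, including when no round is run and $r=1$. $\blacksquare$

### A.4 Proof of Theorem 1: Upper Bound

Write $\Lambda=\log(e/R)\ge1$ and set $\varepsilon=BR\Lambda$, where $B\ge1$ depends only on $m$ and is chosen below. If $4^K\varepsilon>1/2$, the trivial bound $H$ suffices. Assume otherwise, so that $R<1$.

Let $k$ be the smallest index with $d_k/N_{\rm E}\le R$. It exists because $b_K=1$. For $j<k$, the definition of $R$ forces $b_j\le R$. Therefore
$$N_{\rm S}\ge d_j\alpha^{-2}R^{-(2j+2)}\ge B^2\Lambda^2d_j\,\alpha^{-2}\varepsilon^{-(2j+2)}.\tag{7}$$

Run PBC with these $k$ and $\varepsilon$, and put $\varepsilon_j=4^j\varepsilon$. We have $\log(1/\varepsilon_j)\le\Lambda$. The size bound of Theorem 2 and the inclusion $\Gamma_j\subseteq\Pi$ give
$$\log|\Gamma_j|\lesssim_md_j\Lambda^2\qquad(0\le j\le k),$$
with a constant independent of $B$. Stage $j$ uses $q=2j+2$ and $\kappa^{-2q}=\alpha^{-2}$. By (7), it has enough sessions for Theorem 2 once $B$ is large.

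If $\Gamma_j$ contains a policy of error at most $\varepsilon_j$, then that policy satisfies (3), by (2). Starting from $\pi^{\rm E}\in\Gamma_0$, we conclude that $\Gamma_k$ contains a policy of error at most $4^k\varepsilon$, except with probability $\sum_{j<k}\varepsilon_j\le4^k\varepsilon$. Proposition 1 with uniform weights on $\Gamma_k$ now yields
$$\mathbb E\operatorname{err}(\widehat\pi)\lesssim_m\varepsilon+\frac{d_k\Lambda^2}{N_{\rm E}}\lesssim_mR\Lambda^2.$$
Inequality (1) finishes the proof. $\blacksquare$

### A.5 Proof of Theorem 1: Lower Bound

**Hard instances.** Fix an integer $T\ge1$ and $\varepsilon\in(0,1]$. The states $0,1,\dots,T$ are absorbing, and the actions are $\pm1$. The initial state is $0$ with probability $1-\varepsilon$ and is otherwise uniform on $[T]$. For $z\in\{\pm1\}^T$, the policy $\pi_z$ plays $z_i$ in state $i\ge1$ and $+1$ in state $0$. Let $\Pi=\{\pi_z\}$.

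Let $\mu$ be a distribution on $\{\pm1\}^T$ with $\mu(\mathbf 1)\ge\alpha$. In instance $z$, the expert is $\pi_z$, and the reward is $1$ for its action and $0$ otherwise. A demonstrator is $\pi_{z\odot y}$, where $y\sim\mu$ and $\odot$ is the coordinatewise product. Write $\widehat\mu(J)=\mathbb E_{y\sim\mu}\prod_{i\in J}y_i$.

**Lemma 2.** *Let $\chi=\sum_{1\le|J|\le m}\widehat\mu(J)^2(m\varepsilon/T)^{|J|}$. If $N_{\rm E}\varepsilon+N_{\rm S}\chi\le T/8$, then every learner has gap at least $H\varepsilon/4$ on some instance $z$.*

*Proof.* Draw $z$ uniformly. An expert trajectory reveals one bit with probability $\varepsilon$ and nothing otherwise. Its mutual information with $z$ is at most $\varepsilon$.

For a session, condition on its initial states, which are independent of $z$. Let $U$ be the set of nonzero ones. The session reveals exactly $(z\odot y)_U$. Its conditional mutual information with $z$ is at most the average KL divergence of the law of $(z\odot y)_U$ given $z$ from the uniform law. This is bounded by the chi-squared divergence, which equals $\sum_{\emptyset\ne J\subseteq U}\widehat\mu(J)^2$ by Parseval's identity. Since $\mathbb P(J\subseteq U)\le(m\varepsilon/T)^{|J|}$, a session carries information at most $\chi$.

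The observations are independent given $z$, and the coordinates of $z$ are independent. Hence
$$\sum_iI(z_i;\text{data})\le I(z;\text{data})\le T/8.$$
When started in state $i$, the action of the learned policy at any step is a randomized function of the data. By Pinsker's inequality, it differs from $z_i$ with probability at least $\frac12-\sqrt{I(z_i;\text{data})/2}$. By concavity, the average over $i$ is at least $1/4$. Summing over the $H$ steps proves the lemma. $\square$

Next we hide the expert from low-order statistics. Put $T_0=\infty$, and for $k\ge1$ put
$$T_k=\begin{cases}\lfloor k\alpha^{-1/k}/e^3\rfloor&\text{if }\alpha^{-1/k}\ge2e^3,\\ \lfloor\log_2(1/\alpha)\rfloor&\text{otherwise.}\end{cases}$$
In both cases, $T_k\ge\max\{1,\alpha^{-1/k}/(2e^3)\}$.

**Lemma 3.** *For $k\ge0$ and every integer $1\le T\le T_k$, there is a distribution $\mu$ on $\{\pm1\}^T$ such that $\mu(\mathbf 1)\ge\alpha$, $\widehat\mu(J)=0$ for $1\le|J|\le2k+1$, and*
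$$\sum_{|J|=s}\widehat\mu(J)^2\le16(2e^2)^{2k}\alpha^2T^s\qquad(s\ge2k+2).$$

*Proof.* If $k\ge1$ and $\alpha^{-1/k}<2e^3$, the uniform distribution works. Consider the remaining cases.

Every polynomial $p$ of degree at most $2k$ on the uniform cube satisfies $\|p\|_2\le e^{2k}\|p\|_1$ (O'Donnell, 2014, Theorem 9.22). Cauchy–Schwarz on the Fourier coefficients gives
$$|p(\mathbf 1)|\le A\|p\|_1,\qquad A=e^{2k}\Big(\sum_{j\le2k}\binom Tj\Big)^{1/2}.$$
By the Hahn–Banach theorem, there is a function $f$ with $\|f\|_\infty\le A$ and $\mathbb E[fp]=p(\mathbf 1)$ for all such $p$. Its Fourier coefficients satisfy $\widehat f(J)=1$ for $|J|\le2k$.

We check that $2\alpha A\le1$. For $k=0$, we have $A=1$. For $k\ge1$, we have $T_k\ge2k$, so
$$A\le e^{2k}\Big(\frac{eT_k}{2k}\Big)^k\le\frac{2^{-k}}\alpha.$$
Thus $2\alpha\,\mathbb I\{y=\mathbf 1\}+2^{-T}(1-2\alpha f(y))$ is a probability mass function. Draw $y$ from it, multiply by an independent uniform sign, and call the resulting law $\mu$.

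Then $\mu(\mathbf 1)\ge\alpha$. The coefficient $\widehat\mu(J)$ is zero for odd $|J|$, and equals $2\alpha(1-\widehat f(J))$ for even $|J|>0$. It therefore vanishes for $1\le|J|\le2k+1$. By Parseval's identity,
$$\sum_{|J|=s}\widehat\mu(J)^2\le8\alpha^2(T^s+A^2).$$
Finally, $A^2\le e^{4k}(T+1)^{2k}\le(2e^2)^{2k}T^s$. $\square$

**Completing the proof.** Fix $0\le k\le K$. Take $T=\min\{d,T_k\}$, so that $T\ge d_k/(2e^3)$ and $|\Pi|\le2^d$. Take $\mu$ from Lemma 3.

If $k<K$, then $\chi\lesssim_m\alpha^2\varepsilon^{2k+2}$. If $k=K$, then $\chi=0$, because $m\le2K+1$. In either case, the hypothesis of Lemma 2 holds for
$$\varepsilon=c_m\min\{1,\ d_k/N_{\rm E},\ b_k\}$$
with $c_m>0$ small enough. Maximizing over $k$ gives $\mathfrak G\ge c_mHR/4$. $\blacksquare$

### A.6 Proof of Corollary 1

Let $t=\lfloor(H-1)/2\rfloor$. From each supplementary trajectory, keep the state-action pairs at steps $1+t$ and $1+2t$. Given $\beta$, their joint law is within total variation $2\zeta$ of two independent draws from $\sigma^\beta(s)\beta(a|s)$. We may treat them as such draws at a total cost of $2n\zeta$ in probability.

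Consider a one-step MDP with initial distribution $\sigma^{\rm E}$ and an extra action $\perp$ that no policy in $\Pi$ plays. Associate with $\beta$ the policy $\beta'$ that plays $a$ in state $s$ with probability $\sigma^\beta(s)\beta(a|s)/(L\sigma^{\rm E}(s))$, and plays $\perp$ otherwise. Every consistency bit is zero on $\perp$. We can therefore simulate $\widehat Z$ in this MDP by independently replacing each kept pair by $\perp$ with probability $1-1/L$.

In this MDP, the error of $\pi$ is $\operatorname{err}'(\pi)=\sigma^{\rm E}(\pi\ne\pi^{\rm E})$. For $\beta=\pi^{\rm E}$, we have $\langle\beta',\pi^{\rm E}\rangle-\langle\beta',\pi\rangle=\operatorname{err}'(\pi)/L$. So (3) holds with $q=2$, $\pi^\circ=\pi^{\rm E}$ and $\kappa=\sqrt\alpha/L$. Theorem 2 returns a list of log-size $O(L^2\alpha^{-1}\log^2(1/\varepsilon))$. Except with probability $\varepsilon+2n\zeta$, it contains a policy with $\operatorname{err}'\le4\varepsilon$.

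Since $\rho\le L\sigma^{\rm E}$, stationarity bounds every state marginal of the expert by $L\sigma^{\rm E}$. That policy thus has error at most $4LH\varepsilon$ in the original MDP. Apply Proposition 1 and (1). $\blacksquare$

## B Proof of Results in Section 5

### B.1 Proof of Theorem 3

Write $N=N_{\rm E}$. We may assume $N\ge T$, since otherwise the bound exceeds $H$. Let $F$ be the event that $T$ records are made. Outside $F$, fewer than $T$ rounds are mistakes. The policy $\pi^{(i)}$ is independent of the $i$-th trajectory, so
$$\mathbb E\operatorname{err}(\widehat\pi)=\frac{\mathbb E[\text{number of mistakes}]}N\le\frac TN+\mathbb P(F).\tag{8}$$

**A potential that separates the two mixtures on $F$.** Define the multilinear polynomial $\Psi(x)=\sum_Jw_J\prod_{j\in J}x_j$. On $\{\pm1\}^T$ it equals
$$\Big(\binom Tk^{-1}\sum_{|I|=k}\prod_{i\in I}x_i\Big)^2.$$
By multilinearity, $\Psi\ge0$ on $[-1,1]^T$. Also $\Psi(\mathbf 1)=1$, and $w_\emptyset=\binom Tk^{-1}\le(k/T)^k\le\alpha/2$.

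Suppose $F$ occurs, and write $X=(X_1,\dots,X_T)$. We have $X(\beta)\in[-1,1]^T$ for every $\beta$, and $X(\pi^{\rm E})=\mathbf 1$. Thus $\mathbb E_\nu\Psi(X)\ge\alpha$. On the other hand, the action $a'$ in record $t$ maximizes the score in (5), so $\mathbb E_{\widehat\nu}[\omega_tX_t]\le0$. Hence
$$\mathbb E_{\widehat\nu}\Psi(X)=w_\emptyset+\sum_{t=1}^T\mathbb E_{\widehat\nu}[\omega_tX_t]\le\alpha/2.$$
It follows that, on $F$,
$$\sum_{J\ne\emptyset}w_J\Big|\int\prod_{j\in J}X_j\,d(\nu-\widehat\nu)\Big|\ge\frac\alpha2.\tag{9}$$

**Each moment difference is small in expectation.** Fix a set $I\subseteq[N]$ of $s$ rounds, where $1\le s\le2k\le m$. If every round in $I$ makes a record, let $\xi_I$ be the absolute value of the integral against $\nu-\widehat\nu$ of the product of those records. Otherwise let $\xi_I=0$. We claim that $\mathbb E\xi_I\le2\delta$.

Condition on the expert trajectories outside $I$. A record is determined by its history $u$ and the current policy. The possible histories are those at which this policy and $\pi^{\rm E}$ first disagree. None is a prefix of another, and each occurs with probability $\lambda(u)$. The algorithm uses nothing else from that trajectory. Thus the histories $u_1,\dots,u_{l-1}$ recorded in the first $l-1$ rounds of $I$ determine the state of the algorithm in the $l$-th. A possible tuple $(u_1,\dots,u_s)$ therefore has probability $\prod_l\lambda(u_l)$.

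Let $a_l\ne a_l'$ be the two actions recorded at $u_l$. For $c_l\in\{a_l,a_l'\}$, let $E_{u,c}$ be the event that the $l$-th episode of a session begins with $u_lc_l$ for every $l\le s$. Its probability under the true session law is
$$Q(E_{u,c})=\prod_l\lambda(u_l)\cdot\mathbb E_\nu\prod_l\beta[u_lc_l],$$
and likewise for $\widehat Q$. Expanding the product of the records, the conditional expectation of $\xi_I$ is at most
$$\sum_{u,c}\big|Q(E_{u,c})-\widehat Q(E_{u,c})\big|.$$
These events are pairwise disjoint. Indeed, at the first index where two tuples differ, the current policy is the same for both. At that index, either the histories are distinct and neither extends the other, or they coincide and the actions differ. The sum is therefore at most $2\delta$, which proves the claim.

**Bounding $\mathbb P(F)$.** Let $W_s=\sum_{|J|=s}w_J$. Then $\sum_sW_s=1$, and $w_J=W_s/\binom Ts$ when $|J|=s$. On $F$, distinct sets of records correspond to distinct sets of rounds. By (9) and the claim,
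$$\frac\alpha2\,\mathbb P(F)\le\sum_{s=1}^{\min\{2k,T\}}\frac{W_s}{\binom Ts}\binom Ns\,2\delta\le2\delta\Big(\frac{eN}T\Big)^{2k}.$$
Here we used $\binom Ns\le(eN/s)^s$ and $\binom Ts\ge(T/s)^s$. Substitute this into (8), and use $T\le3D$ and (1). $\blacksquare$

### B.2 Proof of Proposition 2

Use the instances of Appendix A.5 with $k=K$, $T=T_K$, and $\mu$ from Lemma 3. Any $m$ coordinates of $y\sim\mu$ are jointly uniform. The session law is therefore the same for every $z$, and $\chi=0$. Lemma 2 with $\varepsilon=\min\{1,T_K/(8N_{\rm E})\}$ gives a gap of at least $H\varepsilon/4$.

It remains to show that $T_K\gtrsim D$. If $\alpha^{-1/K}\ge2e^3$, then $T_K\ge K\alpha^{-1/K}/(2e^3)\ge D/(2e^3)$. Otherwise $K>\frac14\log(1/\alpha)$, so $k'=\lceil\frac14\log(1/\alpha)\rceil$ lies in $[1,K]$. In that case,
$$D\le k'\alpha^{-1/k'}\le e^4k'\lesssim\lfloor\log_2(1/\alpha)\rfloor=T_K.\qquad\blacksquare$$
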